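\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ic}{I_{\rm c}}
\newcommand{\RS}{{\rm PPT}'}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{When the Rains Information Meets the Coherent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coherent information is an achievable rate for quantum communication, and the regularized Rains information is a strong converse rate. We ask whether the former can be the optimal assisted rate without the latter certifying it. With assistance by PPT-preserving operations, we show that this never happens for finite-dimensional bipartite states, nor for finite-dimensional channels whose coherent information has a maximizer of full rank. Either the two bounds coincide, or some PPT-assisted code strictly exceeds the coherent information. A semidefinite feasibility problem on a single copy, which depends only on the support of the state, decides which case occurs. A variant decides when the unregularized Rains information equals the coherent information. As applications, we determine two-way assisted quantum capacities of channels whose complements are not PPT. They include a range of asymmetric cloners, for which we find the exact point where PPT assistance starts to help, and non-degradable channels whose private capacity exceeds their two-way assisted quantum capacity.
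\end{abstract}

\section{Introduction}

The \emph{quantum capacity} $Q(\cN)$ of a channel $\cN$ is the largest rate at which many uses of $\cN$ generate entanglement with vanishing error. If the parties may also communicate classically before and after the transmissions, the largest rate is denoted $Q_{\rm pp}(\cN)$. Two general bounds enclose these capacities:
\begin{enumerate}
\item (Achievability) The coherent information $\Ic(\cN)$ is achievable without assistance \cite{D05}.
\item (Strong Converse) At rates above the regularized Rains information $R^\infty(\cN)=\inf_n\frac1nR(\cN^{\otimes n})$, the fidelity tends to zero, even with such classical communication. This is the main theorem of Tomamichel, Wilde and Winter \cite{TWW}.
\end{enumerate}
Together they give
\begin{equation}
\Ic(\cN)\le Q(\cN)\le Q_{\rm pp}(\cN)\le R^\infty(\cN)\le R(\cN).\label{eq:hier}
\end{equation}
For generalized dephasing channels the two ends agree, and Ref.~\cite{TWW} asks whether any other channels satisfy $R(\cN)=\Ic(\cN)$.

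Here we ask what it means when the bounds do \emph{not} agree. The Rains bound treats classical communication in the same way as the larger class of operations that preserve positivity of the partial transpose (PPT), so it should be judged against codes assisted by those operations. Even for them it is not always attainable \cite{Lami,BP}. A gap in \eqref{eq:hier} could thus be caused entirely by the converse.

\begin{quote}
\emph{Can the coherent information be the optimal PPT-assisted rate while the regularized Rains information is strictly larger? And can one tell from a single channel use whether there is a gap?}
\end{quote}

We answer the first question in the negative and the second in the affirmative. This holds for all finite-dimensional states, and for all finite-dimensional channels whose coherent information is maximized by an input of full rank.

\subsection{Overview of Results and Outline}

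Let $\rho_{AB}$ have support projector $P$, and let $\Gamma$ be the partial transpose on $A$. We call $\rho$ \emph{covered} if there are Hermitian operators $M,Y$ with
\begin{equation}
P\le M,\qquad -Y\le M^\Gamma\le Y,\qquad \tr_AY\le I_B.\label{eq:cover}
\end{equation}
In Section~\ref{sec:cover} we translate this into an extendibility property of the state that Alice shares with the environment.

Our main result is a dichotomy (Theorem~\ref{thm:state} in Section~\ref{sec:main}). Writing $E_{\rm ppt}$ for the PPT-distillable entanglement, we show that
\begin{align}
\rho\text{ covered}\quad&\Longrightarrow\quad \Ic(\rho)=E_{\rm ppt}(\rho)=R^\infty(\rho),\label{eq:d1}\\
\rho\text{ not covered}\quad&\Longrightarrow\quad \Ic(\rho)<E_{\rm ppt}(\rho)\le R^\infty(\rho).\label{eq:d2}
\end{align}
In particular, the nonzero eigenvalues of $\rho$ have no bearing on whether hashing is optimal among PPT protocols. For a channel with a full-rank maximizer, the same test applied to the corresponding output state decides whether the PPT-assisted capacity and $R^\infty(\cN)$ equal $\Ic(\cN)$ (Theorem~\ref{thm:channel}). The rank hypothesis cannot be omitted. Under that hypothesis we also characterize the equality $R(\cN)=\Ic(\cN)$ considered in \cite{TWW}: the output state must be covered after pinching by Bob's marginal (Theorem~\ref{thm:single}).

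The converse behind \eqref{eq:d1} is developed in Section~\ref{sec:converse}. A solution of \eqref{eq:cover} supplies Rains operators for all block lengths and all code inputs. For \eqref{eq:d2}, we turn a certificate of infeasibility of \eqref{eq:cover} into a code. We perturb the measurement of $\log\rho$, add its outcomes over many copies, and control the partial transpose of the resulting threshold test one Fourier frequency at a time.

We give two applications. In Section~\ref{sec:clone} we consider the asymmetric cloners whose environment shares with Alice the Werner state proportional to $I-t\F$, where $\F$ is the swap in local dimension $d\ge3$. PPT assistance is useless for them exactly when $t\le1/2$, although the Werner state fails to be PPT as soon as $t>1/d$. In Section~\ref{sec:nondeg} we construct channels with $\Ic=R^\infty$ that are not degradable, whose complements have positive quantum capacity, and whose private capacity exceeds $R^\infty$.

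The codes in \eqref{eq:d2} use PPT-preserving operations. We do not show that classical communication alone gives an improvement.

\subsection{Related Work}

Rains showed that his bound equals the coherent information for maximally correlated states \cite{R01}, and Ref.~\cite{TWW} gives the channel counterpart. The closest general result is due to Cornelio, de Oliveira and Fanchini \cite{COF}: if Alice's state with the environment is separable, then the regularized relative entropy of entanglement equals the coherent information. The outputs of Hadamard channels are of this kind. We obtain a condition that is also necessary, and our examples show that it is strictly weaker than separability. In the other direction, Vollbrecht and Verstraete improved on hashing for Bell-diagonal states of full rank \cite{VV}.

Lami proved that $E_{\rm ppt}$ can be smaller than $R^\infty$ \cite{Lami}, and Barber and Pirandola determined the Bell-diagonal qubit states for which it is \cite{BP}. Our question concerns the lower end of the chain $\Ic\le E_{\rm ppt}\le R^\infty$. Two ingredients of our code appear in \cite{BP}: thresholding a sum of single-copy scores, and modifying effects outside the support of the state. The latter goes back to Wang and Duan \cite{WD}. The constraints in \eqref{eq:cover} have the form of the semidefinite program in \cite{WFD}, with the support projector replacing the Choi operator and with sender and receiver interchanged. The extendibility property resembles the second level of the hierarchy in \cite{DPS}.

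The unassisted strong converse is now known for every finite-dimensional channel \cite{CT}. That result does not evaluate the capacity or treat assisted codes. Non-degradable states with single-letter one-way distillable entanglement were found in \cite{ASW}. Finally, we use a theorem of Singh and Wilde \cite{SW} to pass from $Q_{\rm pp}$ to interactive protocols.

\section{Preliminaries}

\subsection{States and Channels}

\paragraph*{States}
All systems are finite-dimensional and all logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\pi$ for a fully mixed state, and we often omit identity factors. For a vector $\ket\psi$ we set $\psi=\ket\psi\bra\psi$. The partial transpose $\Gamma$ acts on Alice's systems, so it commutes with multiplication by operators on Bob's systems. With $\RS=\{\tau\ge0:\|\tau^\Gamma\|_1\le1\}$, define \cite{R01,AdMVW}
\begin{equation}
\Ic(\rho)=H(B)_\rho-H(AB)_\rho,\qquad R(\rho)=\min_{\tau\in\RS}D(\rho\|\tau),\qquad R^\infty(\rho)=\inf_n\tfrac1nR(\rho^{\otimes n}).
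\end{equation}
We let $\ket\psi_{ABE}$ purify $\rho=\rho_{AB}$ and denote its other marginals by $\rho_{AE}$, $\rho_B$, and so on. The quantities above, and feasibility of \eqref{eq:cover}, are unchanged when a system is restricted to the support of its marginal. (Compress the operators in one direction and extend them by zero in the other.) We therefore assume $\rho_B,\rho_E>0$ in all general arguments, and we set
\begin{equation}
L=\log\rho_E-\log\rho_B,\qquad\text{so that}\qquad\bra\psi L\ket\psi=\Ic(\rho).\label{eq:L}
\end{equation}

\paragraph*{Channels}
Let $\cN_{A'\to B}$ have isometric extension $V_{A'\to BE}$. For an input state $\theta$ with purification $\phi^\theta_{AA'}$, where $|A|=|A'|$, put $\rho^\theta=\cN(\phi^\theta)$. Then $\Ic(\cN)=\max_\theta\Ic(\rho^\theta)$ and $R(\cN)=\sup_\theta R(\rho^\theta)$.

We call $\theta$ \emph{stationary} if it has full rank and the derivative of $\theta\mapsto\Ic(\rho^\theta)$ vanishes in all traceless directions. Every full-rank maximizer is stationary. For $\theta$ of full rank, $V$ maps into the product of the supports of $\rho^\theta_B$ and $\rho^\theta_E$, and the derivative in a traceless direction $X$ is $\tr\{XV^\dagger LV\}$. Stationarity is thus equivalent to
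\begin{equation}
V^\dagger LV=\Ic(\rho^\theta)\,I_{A'}.\label{eq:stat}
\end{equation}

\subsection{Codes, Rates and Capacity}

A bipartite channel $\cD$ is \emph{PPT-preserving} if $\Gamma\circ\cD\circ\Gamma$ is completely positive. Let $\Phi_N$ be a maximally entangled state of Schmidt rank $N$. We need the following facts.

\begin{lemma}[Rains \cite{R01}; see also \cite{TWW}]\label{lem:rains}
(a) If $\cD$ is PPT-preserving and $\tau\in\RS$, then $\tr\{\Phi_N\cD(\tau)\}\le1/N$. (b) If $N\ge2$, $0\le\Lambda\le I$ and $\|\Lambda^\Gamma\|\le1/N$, then there is a PPT-preserving $\cD$ with $\tr\{\Phi_N\cD(X)\}=\tr\{\Lambda X\}$ for all $X$.
\end{lemma}

The quantity $E_{\rm ppt}(\rho)$ is the largest rate $\frac1n\log N$ at which PPT-preserving channels convert $\rho^{\otimes n}$ to $\Phi_N$ with fidelity tending to one. The hashing inequality \cite{DW} and the Rains bound \cite{R01} state that
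\begin{equation}
\Ic(\rho)\le E_{\rm ppt}(\rho)\le R^\infty(\rho).\label{eq:chain}
\end{equation}

A \emph{PPT-assisted code} for $\cN^{\otimes n}$ starts from a state $\eta$ that is PPT across $\tilde AA'^n:\tilde B$. Alice transmits $A'^n$, and a PPT-preserving decoder acts on $\tilde A:B^n\tilde B$. The fidelity is the overlap of its output with $\Phi_N$. Let $Q_{\rm ppt}(\cN)$ be the supremum of the rates at which the fidelity can tend to one. Let $Q^\dagger_{\rm ppt}(\cN)$ be the infimum of the rates above which it must tend to zero. These codes include the classically assisted codes of \cite{TWW}, so
\begin{equation}
\Ic(\cN)\le Q(\cN)\le Q_{\rm pp}(\cN)\le Q_{\rm ppt}(\cN)\le Q^\dagger_{\rm ppt}(\cN).\label{eq:caps}
\end{equation}
Finally, let $Q_\leftrightarrow(\cN)$ be the capacity when two-way classical communication is also allowed between transmissions. By \cite[Theorem~3.1]{SW} it is the maximum over $\theta$ of the LOCC-distillable entanglement of $\rho^\theta$. Hence $Q_\leftrightarrow(\cN)=Q_{\rm pp}(\cN)$.

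\section{Covered States}\label{sec:cover}

\begin{definition}
A \emph{cover} of a projector $P$ on $AB$ is a pair $(M,Y)$ satisfying \eqref{eq:cover}. A state is \emph{covered} if its support projector has a cover.
\end{definition}

A cover of $P$ also covers every smaller projector. The condition $-Y\le M^\Gamma\le Y$ says that $Y\ge0$ and $M^\Gamma=Y^{1/2}CY^{1/2}$ for a Hermitian contraction $C$. Consequently, tensor products of covers are covers.

\subsection{Two Operator Facts}

The first fact is a version of the reduction criterion, which was used to compare relative entropy and coherent information in \cite{PVP}.

\begin{lemma}\label{lem:red}
If $-Y\le M^\Gamma\le Y$, then $M\le I_A\otimes\tr_AY$.
\end{lemma}
\begin{IEEEproof}
The maps $X\mapsto\tr\{X\}I\pm X^T$ have Choi operators $I\pm\F\ge0$. Hence $\pm X^\Gamma\le I_A\otimes\tr_AX$ for every $X_{AB}\ge0$. Apply this to $X_\pm=(Y\pm M^\Gamma)/2$ and note that $M=X_+^\Gamma-X_-^\Gamma$.
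\end{IEEEproof}

Every cover therefore satisfies $P\le M\le I$, which forces $MP=P$.

For the second fact, write $A_1=A$, let $A_2$ be a copy of $A$, and let $\F$ swap $A_1$ and $A_2$. On $A_1A_2E$, the symbol $\Gamma$ transposes $A_1$ only. Expand $\ket\psi=\sum\psi_{abe}\ket{abe}$ and define
\begin{equation}
\Psi=\sum_{a,b,e}\overline{\psi_{abe}}\,\ket{ae}_{A_2E}\bra b_B,\qquad\text{so that}\qquad\Psi^\dagger\Psi=\rho_B,\quad\Psi\Psi^\dagger=\rho_{AE}^T.
\end{equation}
For any operator $U$ on $E$,
\begin{equation}
\Psi^\dagger(\F\otimes U^T)\Psi=(\tr_E\{U\psi\})^\Gamma,\label{eq:swap}
\end{equation}
because the $(ab,a'b')$ entry of either side is $\sum_{e,e'}U_{e'e}\,\psi_{a'be}\overline{\psi_{ab'e'}}$. We abbreviate
\begin{equation}
\widehat X=\rho_B^{-1/2}X^\Gamma\rho_B^{-1/2},
\end{equation}
and note that $\tr\{\widehat XX'\}=\tr\{X\widehat{X'}\}$. Complex powers of $\rho$ are taken on its support.

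\begin{lemma}\label{lem:contr}
For every real $t$, the operator $K_t=\widehat{\rho^{1+it}}$ satisfies $\|K_t\|\le1$.
\end{lemma}
\begin{IEEEproof}
For $U=\rho_E^{it}$, the Schmidt decomposition gives $\tr_E\{U\psi\}=\rho^{1+it}$. By \eqref{eq:swap}, $K_t$ is the compression of the unitary $\F\otimes U^T$ by the isometry $\Psi\rho_B^{-1/2}$.
\end{IEEEproof}

\subsection{The View from the Environment}

\begin{proposition}\label{prop:ext}
The state $\rho_{AB}$ is covered if and only if there is an operator $\omega\ge0$ on $A_1A_2E$ with
\begin{equation}
\tr_{A_1}\omega=\rho_{AE},\qquad\F\omega=\omega\F,\qquad(\F\omega)^\Gamma\ge0.\label{eq:ext}
\end{equation}
Moreover, every cover of $\rho_{AB}$ satisfies $\tr_B\{\rho_BY\}=\rho_A^T$.
\end{proposition}
\begin{IEEEproof}
By complex conjugation we may replace $\rho_{AE}$ in \eqref{eq:ext} with $\rho_{AE}^T=\Psi\Psi^\dagger$. The map $\Theta(X)=\Psi X\Psi^\dagger$ is an order isomorphism from the operators on $A_1B$ onto the operators supported on $A_1\otimes\ran\Psi$. It commutes with $\Gamma$ and with $\tr_{A_1}$. By \eqref{eq:swap},
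\begin{equation}
\tr\{\F\,\Theta(M^\Gamma)\}=\tr\{\rho M\}.\label{eq:pair}
\end{equation}

Given a cover, put $\omega_\pm=\Theta(Y\pm M^\Gamma)/2\ge0$ and $\omega=\omega_++\omega_-=\Theta(Y)$. Since $MP=P$,
\begin{equation}
1=\tr\{\F\omega_+\}-\tr\{\F\omega_-\}\le\tr\omega=\tr\{\rho_B\tr_AY\}\le1.
\end{equation}
Equality throughout gives $\F\omega_\pm=\pm\omega_\pm$ and $\tr_AY=I_B$. So $\omega$ commutes with $\F$, its marginal is $\Psi\Psi^\dagger$, and $(\F\omega)^\Gamma=\Theta(M)\ge0$. Furthermore, $\tr_B\{\rho_BY\}=\omega_{A_1}=\omega_{A_2}=\rho_A^T$.

Conversely, let $\omega$ be given. Its marginal shows that it is supported on $A_1\otimes\ran\Psi$, and so is $\F\omega$, because $-\omega\le\F\omega\le\omega$. Define $Y$ and $M$ by $\Theta(Y)=\omega$ and $\Theta(M^\Gamma)=\F\omega$. Then $-Y\le M^\Gamma\le Y$, $\tr_AY=I_B$ and $M\ge0$. Lemma~\ref{lem:red} gives $M\le I$, and \eqref{eq:pair} gives $\tr\{\rho M\}=\tr\omega=1$. Hence $MP=P$ and $M\ge P$.
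\end{IEEEproof}

If $\rho_{AE}=\sum_xp_x\,a_x\otimes e_x$ is separable, with the $a_x$ pure, then $\omega=\sum_xp_x\,a_x\otimes a_x\otimes e_x$ solves \eqref{eq:ext}. The states of \cite{R01,COF} are therefore covered.

\section{A Matching Converse for Covered States}\label{sec:converse}

Fix $\ell\ge\max\{1,\|L-\Ic(\rho)I\|\}$ and $0<\delta\le1$. On $B^nE^n$, let $G$ be the spectral projector on which $L_1+\dots+L_n\le n(\Ic(\rho)+\delta)$. Put
\begin{equation}
\kappa_n=(n+1)^{|B|}e^{n(\Ic(\rho)+\delta)},\qquad\varepsilon_n=e^{-n\delta^2/8\ell^2}.
\end{equation}

\begin{lemma}\label{lem:dom}
If $\rho$ is covered, there are operators $\sigma_n\ge0$ and $Y_n$ on $A^nB^n$ with
\begin{equation}
\tr_{E^n}\{G\psi^{\otimes n}G\}\le\kappa_n\sigma_n,\qquad-Y_n\le\sigma_n^\Gamma\le Y_n,\qquad\tr_{B^n}Y_n=(\rho_A^T)^{\otimes n}.
\end{equation}
In particular, $\sigma_n\in\RS$.
\end{lemma}
\begin{IEEEproof}
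Take the spectral decompositions $\rho_B^{\otimes n}=\sum_\mu\mu\Pi_\mu$, $\rho^{\otimes n}=\sum_\lambda\lambda P_\lambda$ and $\rho_E^{\otimes n}=\sum_\lambda\lambda P'_\lambda$, over distinct positive eigenvalues. For a cover $(M,Y)$, set
\begin{equation}
\sigma_n=\sum_\mu\mu\,\Pi_\mu M^{\otimes n}\Pi_\mu,\qquad Y_n=\sum_\mu\mu\,\Pi_\mu Y^{\otimes n}\Pi_\mu.
\end{equation}
The second claim holds because $(M^{\otimes n},Y^{\otimes n})$ is a cover, and the third follows from Proposition~\ref{prop:ext}. Together they give $\|\sigma_n^\Gamma\|_1\le\tr Y_n=1$.

For the first claim, write $G=\sum_\lambda G_\lambda\otimes P'_\lambda$, where $G_\lambda$ is the sum of the $\Pi_\mu$ over the set $S_\lambda=\{\mu:\lambda\le e^{n(\Ic(\rho)+\delta)}\mu\}$. There are at most $(n+1)^{|B|}$ values of $\mu$, so the pinching inequality \cite{H02} yields
\begin{equation}
\tr_{E^n}\{G\psi^{\otimes n}G\}=\sum_\lambda\lambda\,G_\lambda P_\lambda G_\lambda\le(n+1)^{|B|}\sum_\lambda\sum_{\mu\in S_\lambda}\lambda\,\Pi_\mu P_\lambda\Pi_\mu\le\kappa_n\sum_\mu\mu\,\Pi_\mu P^{\otimes n}\Pi_\mu.
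\end{equation}
It remains to use $P^{\otimes n}\le M^{\otimes n}$.
\end{IEEEproof}

For a channel, \eqref{eq:stat} ensures that $G$ barely disturbs the output of \emph{any} input. It plays the role of the optimality condition in Wolfowitz's classical strong converse.

\begin{proposition}\label{prop:conv}
(a) If $\rho$ is covered, then $R^\infty(\rho)\le\Ic(\rho)$.

(b) If $\theta$ is stationary for $\cN$ and $\rho=\rho^\theta$ is covered, then $R^\infty(\cN)\le\Ic(\rho)$. Moreover, the fidelity $F$ of every PPT-assisted code of size $N$ for $\cN^{\otimes n}$ obeys
\begin{equation}
\sqrt F\le\varepsilon_n+\sqrt{\kappa_n/N}.\label{eq:fid}
\end{equation}
\end{proposition}
\begin{IEEEproof}
We begin with (b). Let $u=\delta/2\ell^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Eq.~\eqref{eq:stat} gives $V^\dagger e^{u(L-\Ic(\rho))}V\le e^{u^2\ell^2}I$. Hence
\begin{equation}
(V^\dagger)^{\otimes n}(I-G)V^{\otimes n}\le e^{-nu\delta}\big(V^\dagger e^{u(L-\Ic(\rho))}V\big)^{\otimes n}\le\varepsilon_n^2I.\label{eq:conc}
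\end{equation}

Let $\eta$ be the initial state of a code. As $\phi^\theta$ has full Schmidt rank, Choi's theorem gives a completely positive map $\cK_{A^n\to\tilde A\tilde B}$ with $\eta=\cK((\phi^\theta)^{\otimes n})$. Define $\cK'(X)=\cK(X^T)^\Gamma$. Applied to $(\overline{\phi^\theta})^{\otimes n}$, this map returns the partial transpose of $\eta$ on $\tilde AA'^n$, which is positive. So $\cK'$ is completely positive as well.

Put $\tau=\cK(\sigma_n)\ge0$. Then $\pm\tau^\Gamma=\pm\cK'(\sigma_n^\Gamma)\le\cK'(Y_n)$, and so
\begin{equation}
\|\tau^\Gamma\|_1\le\tr\cK'(Y_n)=\tr\cK(\rho_A^{\otimes n})=1.
\end{equation}
Let $\ket\chi$ result from applying $V^{\otimes n}$ to a purification of $\eta$. By \eqref{eq:conc} and Lemma~\ref{lem:dom},
\begin{equation}
\|(I-G)\ket\chi\|\le\varepsilon_n,\qquad(G\chi G)_{\tilde AB^n\tilde B}\le\kappa_n\tau,\qquad\tau\in\RS.\label{eq:smooth}
\end{equation}
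With $\Lambda=\cD^\dagger(\Phi_N)$ we have $\sqrt F=\|\Lambda^{1/2}\ket\chi\|\le\varepsilon_n+\sqrt{\kappa_n\tr\{\Lambda\tau\}}$. Lemma~\ref{lem:rains}(a) now gives \eqref{eq:fid}.

To bound $R(\cN^{\otimes n})$, take $\eta$ pure, with $\tilde B$ trivial and $|\tilde A|=|A|^n$. Let $\xi$ and $\xi'$ be the normalized marginals of $\chi$ and $G\chi G$ on $\tilde AB^n$, a system of dimension $d_n=|AB|^n$. They are within trace distance $\varepsilon_n$. The operator $\tau'=(\tau+\pi)/2\in\RS$ satisfies $\xi'\le2\kappa_n\tau'/(1-\varepsilon_n^2)$ and $0\le-\log\tau'\le\log(2d_n)$. Using also the Fannes--Audenaert bound $|H(\xi)-H(\xi')|\le\varepsilon_n\log d_n+\log2$, we obtain
\begin{equation}
R(\xi)\le D(\xi\|\tau')\le\log\frac{4\kappa_n}{1-\varepsilon_n^2}+2\varepsilon_n\log(2d_n)=n(\Ic(\rho)+\delta)+o(n).\label{eq:relent}
\end{equation}
This is uniform in $\eta$, and $\delta$ is arbitrary, which proves (b).

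For (a), the derivation of \eqref{eq:conc} applies with $\ket\psi$ in place of $V$, by \eqref{eq:L}. Thus \eqref{eq:smooth} holds with $\chi=\psi^{\otimes n}$ and $\tau=\sigma_n$, and \eqref{eq:relent} follows for $\xi=\rho^{\otimes n}$.
\end{IEEEproof}

\section{Either the Bounds Meet or Assistance Helps}\label{sec:main}

We can now state the main results.

\begin{theorem}\label{thm:state}
For every finite-dimensional state $\rho_{AB}$, the following are equivalent: (i) $\rho$ is covered; (ii) $R^\infty(\rho)=\Ic(\rho)$; (iii) $E_{\rm ppt}(\rho)=\Ic(\rho)$.
\end{theorem}

\begin{theorem}\label{thm:channel}
Let $\theta$ be a stationary input of a finite-dimensional channel $\cN$, for instance a full-rank maximizer of the coherent information. If $\rho^\theta$ is covered, then
\begin{equation}
\Ic(\rho^\theta)=\Ic(\cN)=Q(\cN)=Q_\leftrightarrow(\cN)=Q_{\rm ppt}(\cN)=Q_{\rm ppt}^\dagger(\cN)=R^\infty(\cN).\label{eq:collapse}
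\end{equation}
Otherwise, $Q_{\rm ppt}(\cN)$ and $R^\infty(\cN)$ are both strictly larger than $\Ic(\rho^\theta)$.
\end{theorem}

The missing ingredient is the following coding result.

\begin{proposition}\label{prop:code}
If $\rho$ is not covered, there are $\gamma>0$ and tests $0\le\Lambda_n\le I$ such that $\tr\{\Lambda_n\rho^{\otimes n}\}\to1$ and $\|\Lambda_n^\Gamma\|\le e^{-n(\Ic(\rho)+\gamma)}$ for all large $n$.
\end{proposition}

We first outline the argument. A smoothed typical projector of $\rho^{\otimes n}$ is a superposition of the operators $(\rho^{1+it})^{\otimes n}$. After a projection by Bob, Lemma~\ref{lem:contr} bounds each of their partial transposes and gives the rate $\Ic(\rho)$. To exceed this rate we must improve on $\|K_t\|\le1$ at every frequency $t$. Infeasibility of \eqref{eq:cover} gives an improvement near $t=0$ (Lemma~\ref{lem:sep}). Occasional random shifts of the measured eigenvalue then spread it to all frequencies (Lemma~\ref{lem:meas}).

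\begin{lemma}\label{lem:sep}
Suppose $\rho$ is not covered. There are a Hermitian $W$ on $B$ with $\tr\{\rho_BW\}=0$, an operator $Z\ge0$ on $AB$ with $ZP=0$, and $c\in(0,1)$, such that $\Delta_t=\widehat Z-WK_t-K_tW$ has the following property. For all unit vectors $u,v$,
\begin{equation}
|t|\le c\ \text{ and }\ \re\bra vK_t\ket u\ge1-c\quad\Longrightarrow\quad\re\bra v\Delta_t\ket u\le-c.\label{eq:gain}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The operator $K_0$ is a Hermitian contraction. Let $\mathcal X$ be the compact convex set of pairs $(X_+,X_-)$ of positive semidefinite operators with $K_0X_\pm=\pm X_\pm$ and $\tr\{X_++X_-\}=1$. To each pair associate $M=\widehat{X_+}-\widehat{X_-}$ and the point
\begin{equation}
\big(\tr_A\{X_++X_-\}-\rho_B,\ P^\perp MP^\perp\big),\qquad P^\perp=I-P.\label{eq:point}
\end{equation}

We claim that no such point has first entry zero and second entry positive semidefinite. Otherwise $Y=\rho_B^{-1/2}(X_++X_-)\rho_B^{-1/2}$ satisfies $\tr_AY=I_B$ and $-Y\le M^\Gamma\le Y$, so that $M\le I$ by Lemma~\ref{lem:red}. Also $\tr\{\rho M\}=\tr\{K_0(X_+-X_-)\}=1$, whence $MP=P$. Then $M=P+P^\perp MP^\perp\ge P$, and $(M,Y)$ is a cover.

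The compact convex set of points \eqref{eq:point} can therefore be strictly separated from the closed cone $\{0\}\times\{X\ge0:XP=0\}$. This gives a Hermitian $W_0$ on $B$ and $Z\ge0$ with $ZP=0$ such that $\tr\{W_0(X_++X_-)\}-\tr\{W_0\rho_B\}>\tr\{ZM\}$ on $\mathcal X$. With $2W=W_0-\tr\{W_0\rho_B\}I$, this reads
\begin{equation}
\tr\{\widehat Z(X_+-X_-)\}-2\tr\{W(X_++X_-)\}<0\qquad\text{on }\mathcal X.\label{eq:sep}
\end{equation}
If $\mathcal X$ is empty, we take $W=0$ and $Z=0$, and \eqref{eq:sep} holds vacuously.

Suppose that \eqref{eq:gain} fails for every $c$. Letting $c\to0$, compactness gives unit vectors with $\re\bra vK_0\ket u=1$ and $\re\bra v\Delta_0\ket u\ge0$. The first relation forces $K_0u=v$ and $K_0v=u$. Put $u_\pm=(u\pm v)/2$. The operators $X_\pm=\ket{u_\pm}\bra{u_\pm}$ then form a pair in $\mathcal X$, and
\begin{equation}
\re\bra v\Delta_0\ket u=\re\bra v\widehat Z\ket u-\bra vW\ket v-\bra uW\ket u
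\end{equation}
equals the left side of \eqref{eq:sep}. This is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:meas}
Suppose $\rho$ is not covered, and let $W$ be as above. There is $a>0$ such that for every sufficiently small $s>0$ there is a POVM $\mathsf E$ on $AB$, with outcomes $x\in\mathbb R\cup\{-\infty\}$, having the following properties.
\begin{enumerate}
\item In the state $\rho$, the outcome is integrable, with mean at least $-H(AB)_\rho$.
\item For every real $t$, the integral $\Xi_t=\int_{\mathbb R}e^{(1+it)x}\,\mathsf E(dx)$ converges absolutely, and for some $y=y(t)\in[0,s]$,
\begin{equation}
\big\|e^{-yW}\,\widehat{\Xi_t}\,e^{-yW}\big\|\le e^{-as}.\label{eq:allfreq}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $w$ be the centered Gaussian density with standard deviation $b$, and put
\begin{equation}
g(t)=e^{-b^2t^2/2},\qquad h(t)=2\int_0^\infty w(x)e^{itx}dx,\qquad m=2\int_0^\infty w(x)e^{-x}dx.
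\end{equation}
Then $\re h=g$ and $|h|\le1$. As $b\to\infty$, we have $bm\to\sqrt{2/\pi}$ and $bg(c)\to0$. We may thus fix $b$ so that
\begin{equation}
g(c)\big(c+\|\widehat Z\|+2\|W\|\big)\le cm/4.\label{eq:width}
\end{equation}

The measurement first projects onto an eigenspace of $\rho$.
\begin{itemize}
\item If the eigenvalue is $\lambda>0$, it outputs $\log\lambda+x'$. The shift $x'$ is zero with probability $1-scm$, and the remaining mass has density $2sc\,w(x')e^{-x'}$ on $x'>0$.
\item On the kernel, it outputs a real $x$ according to the operator density $s\,w(x)e^{-x}Z$. The remaining effect $P^\perp-se^{b^2/2}Z$ has outcome $-\infty$.
\end{itemize}
For small $s$ this is a POVM. The first property holds because the kernel has probability zero and the shifts are nonnegative and integrable. Moreover,
\begin{equation}
\Xi_t=\big(1-scm+sc\,h(t)\big)\rho^{1+it}+s\,g(t)Z.
\end{equation}

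Choose $y=sg(t)$ and $\vartheta=sc\operatorname{Im}h(t)$. Expanding in $s$ gives, uniformly in $t$,
\begin{equation}
e^{-i\vartheta}e^{-yW}\widehat{\Xi_t}e^{-yW}=C_t+O(s^2),\qquad C_t=\big(1-scm+sc\,g(t)\big)K_t+s\,g(t)\Delta_t.
\end{equation}
The norm of $C_t$ is the maximum of $\re\bra vC_t\ket u$ over unit vectors. Using $\|K_t\|\le1$, we bound this expression in three cases.
\begin{itemize}
\item If $|t|>c$, it is at most $1-3scm/4$, by \eqref{eq:width}.
\item If $|t|\le c$ and $\re\bra vK_t\ket u\ge1-c$, it is at most $1-scm$, by \eqref{eq:gain}.
\item If $\re\bra vK_t\ket u<1-c$, it is at most $1-c+O(s)$.
\end{itemize}
For small $s$, the norm in \eqref{eq:allfreq} is therefore at most $1-scm/2$ for all $t$. We take $a=cm/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:code}]
Fix $s$ as in Lemma~\ref{lem:meas}, small enough that $2s\|W\|\le1$ and $4s\|W\|^2\le a/2$. Put $\gamma=as/8$. All entropies below refer to $\rho$.

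We start with a threshold test. Consider
\begin{equation}
f(x)=\min\{1,e^{2x}\}=e^xe^{-|x|}=\int_{\mathbb R}e^{(1+it)x}\frac{dt}{\pi(1+t^2)},\qquad f(-\infty)=0.
\end{equation}
Measure $\mathsf E$ on each copy, and accept with probability $f\big(x_1+\dots+x_n+n(H(AB)+\gamma)\big)$. The corresponding effect $T_n$ satisfies $0\le T_n\le I$, and $\tr\{T_n\rho^{\otimes n}\}\to1$ by the law of large numbers. Fubini's theorem gives
\begin{equation}
T_n=\int_{\mathbb R}e^{(1+it)n(H(AB)+\gamma)}\,\Xi_t^{\otimes n}\,\frac{dt}{\pi(1+t^2)}.\label{eq:fourier}
\end{equation}

Next we construct one projector on $B^n$ that serves all frequencies. Let
\begin{equation}
\beta_y=\rho_B^{1/2}e^{2yW}\rho_B^{1/2},\qquad\Omega=\sum_{j=0}^n\beta_{js/n}^{\otimes n}.
\end{equation}
For $y\in[0,s]$, the condition $\tr\{\rho_BW\}=0$ gives $\tr\beta_y\le1+4s^2\|W\|^2\le e^{as/2}$. Thus $\tr\Omega\le(n+1)e^{nas/2}$. If $|y-js/n|\le s/n$, then $\beta_y\le e^{1/n}\beta_{js/n}$. Thus $\beta_y^{\otimes n}\le e\,\Omega$ for all $y\in[0,s]$.

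Let $\Pi$ be the spectral projector of $\Omega$ for eigenvalues at most $e^{-n(H(B)-\gamma)}\tr\Omega$. The rank of $I-\Pi$ is at most $e^{n(H(B)-\gamma)}$, so $\tr\{\Pi\rho_B^{\otimes n}\}\to1$ by typicality. Also, for all $y\in[0,s]$,
\begin{equation}
\big\|\Pi(\rho_B^{1/2}e^{yW})^{\otimes n}\big\|^2=\|\Pi\beta_y^{\otimes n}\Pi\|\le e(n+1)\,e^{-n(H(B)-\gamma-as/2)}.\label{eq:bob}
\end{equation}

Set $\Lambda_n=\Pi T_n\Pi$. Both $\Pi$ and $T_n$ accept $\rho^{\otimes n}$ with probability tending to one, so $\Lambda_n$ does too, by gentle measurement. By \eqref{eq:allfreq},
\begin{equation}
\Xi_t^\Gamma=\rho_B^{1/2}e^{yW}\,C'_t\,e^{yW}\rho_B^{1/2},\qquad\|C'_t\|\le e^{-as}.
\end{equation}
Inserting this into \eqref{eq:fourier} and using \eqref{eq:bob}, we find
\begin{equation}
\|\Lambda_n^\Gamma\|\le e(n+1)\,e^{-n(\Ic(\rho)+as/2-2\gamma)}=e(n+1)\,e^{-n(\Ic(\rho)+2\gamma)}.
\end{equation}
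This proves the claim for large $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:state}]
Proposition~\ref{prop:conv}(a) and \eqref{eq:chain} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Suppose that (i) fails. If $\Ic(\rho)<0$, then (iii) fails trivially. Otherwise, Proposition~\ref{prop:code} and Lemma~\ref{lem:rains}(b), with $N=\lfloor e^{n(\Ic(\rho)+\gamma)}\rfloor$, give $E_{\rm ppt}(\rho)\ge\Ic(\rho)+\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:channel}]
Product inputs show that $Q_{\rm ppt}(\cN)\ge E_{\rm ppt}(\rho^\theta)$ and $R^\infty(\cN)\ge R^\infty(\rho^\theta)$. If $\rho^\theta$ is not covered, the claim follows from Theorem~\ref{thm:state} and \eqref{eq:chain}.

If $\rho^\theta$ is covered, Proposition~\ref{prop:conv}(b) gives $R^\infty(\cN)=\Ic(\rho^\theta)$. At any rate above $\Ic(\rho^\theta)$, the bound \eqref{eq:fid} with small $\delta$ makes the fidelity decay exponentially. So $Q^\dagger_{\rm ppt}(\cN)\le\Ic(\rho^\theta)\le\Ic(\cN)$. The remaining equalities follow from \eqref{eq:caps} and $Q_\leftrightarrow=Q_{\rm pp}$.
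\end{IEEEproof}

The theorem does not assume that the coherent information is concave. A cover certifies that a stationary point is a global maximum. Since stationarity and covers are both preserved by tensor products, the capacities in \eqref{eq:collapse} are additive on the channels that have such a certificate.

The strict inequalities in Theorem~\ref{thm:channel} hold for inputs of any rank, but \eqref{eq:collapse} needs the rank hypothesis. To see this, consider a channel that measures which of two input blocks is occupied and reports the result. It acts noiselessly on the first block, of dimension two, and erases the second, of dimension five, with probability $1/2$. Its coherent information is $\log2$, attained with a pure, hence covered, output state. Yet $Q_{\rm pp}\ge\frac12\log5>\log2$.

The unregularized Rains information is governed by the same criterion, applied to a larger subspace. Let $\rho^\flat=\sum_\mu\Pi_\mu\rho\Pi_\mu$, where the $\Pi_\mu$ are now the eigenprojectors of $\rho_B$. The following is proved in the appendix.

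\begin{theorem}\label{thm:single}
A state satisfies $R(\rho)=\Ic(\rho)$ if and only if $\rho^\flat$ is covered. If $\theta$ is stationary for $\cN$, then $R(\cN)=\Ic(\rho^\theta)$ if and only if $(\rho^\theta)^\flat$ is covered.
\end{theorem}

\section{The Exact Threshold for Asymmetric Cloning Channels}\label{sec:clone}

For $d\ge3$ and $t\in[-1,1]$, consider the channel from $\mathbb C^d$ to $\mathbb C^d\otimes\mathbb C^d$ given by
\begin{equation}
\cN_t(X)=\frac1{d-t}(I-t\F)^{1/2}(X\otimes I)(I-t\F)^{1/2}.
\end{equation}
Bob receives both outputs. At $t=-1$ this is the optimal symmetric cloner. The complementary channel is $X\mapsto(\tr\{X\}I-tX^T)/(d-t)$. For the input $\pi$, the state $\rho_{AE}$ is thus the Werner state $(I-t\F)/(d(d-t))$, which is PPT exactly when $t\le1/d$. The coherent information $H(AE)-H(E)$ of this input equals
\begin{equation}
q_d(t)=\log(d-t)-\frac{(d+1)(1-t)\log(1-t)+(d-1)(1+t)\log(1+t)}{2(d-t)}.
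\end{equation}

\begin{proposition}\label{prop:clone}
Let $d\ge3$. Then $Q(\cN_t)=q_d(t)$ for all $t\in[-1,1]$. If $t\le1/2$, all quantities in \eqref{eq:collapse} equal $q_d(t)$. If $t>1/2$, then $Q_{\rm ppt}(\cN_t)$ and $R^\infty(\cN_t)$ exceed $q_d(t)$. Finally, $R(\cN_t)>q_d(t)$ whenever $0<|t|<1$.
\end{proposition}
\begin{IEEEproof}
By unitary covariance, the operator $V^\dagger LV$ for the input $\pi$ commutes with all unitaries. So $\pi$ is stationary. For $d\ge3$, every Werner state is the two-party marginal of a mixture of the normalized projectors onto the fully symmetric and fully antisymmetric subspaces of three systems. Bob holds a purification of $\rho_{AE}$, so he can produce the additional copy of $E$ in this extension. Hence $\cN_t$ is degradable. Its coherent information is then concave in the input, and the maximum equals $Q(\cN_t)$ \cite{DS,YHD}. This gives $Q(\cN_t)=q_d(t)$.

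We next show that \eqref{eq:ext} is solvable exactly when $t\le1/2$. Label $A_1,A_2,E$ by $1,2,3$, and ignore the normalization of $\omega$. Averaging over $U^{\otimes3}$ preserves \eqref{eq:ext}. By Schur--Weyl duality we may therefore assume that
\begin{equation}
\omega=\alpha I+\beta(12)+\gamma\big[(13)+(23)\big]+\zeta\big[(123)+(132)\big]
\end{equation}
with real coefficients. Evaluating this in the irreducible representations of $S_3$ gives the eigenvalues
\begin{equation}
\alpha+\beta+2\gamma+2\zeta,\qquad\alpha-\beta-2\gamma+2\zeta,\qquad\alpha+\beta-\gamma-\zeta,\qquad\alpha-\beta+\gamma-\zeta.\label{eq:eig}
\end{equation}
Define $p,q,x,y,z$ by
\begin{equation}
\beta=dp+q,\qquad\zeta=p+dq,\qquad x=\alpha+p,\qquad y=\gamma+q,\qquad z=\zeta+p.
\end{equation}
Then the last eigenvalue in \eqref{eq:eig} is $x+y-2z-(d-2)(p-q)$, and
\begin{equation}
\tr_1\omega=(dx+y)I+(dy+z)(23).\label{eq:marg}
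\end{equation}

Let $u_2\ket v=\sum_i\ket i\ket i\ket v$ and $u_3=(23)u_2$, and form the block row $u=[u_2\ u_3]$. Under $\Gamma$, the permutations $(12)$ and $(13)$ become $u_2u_2^\dagger$ and $u_3u_3^\dagger$, and the two cycles become $u_2u_3^\dagger$ and $u_3u_2^\dagger$. Also $u_2^\dagger u_2=u_3^\dagger u_3=dI$ and $u_2^\dagger u_3=I$. If $\Pi_u$ projects onto the range of $u$, these relations give
\begin{equation}
(\F\omega)^\Gamma=\big(\beta I+\zeta(23)\big)(I-\Pi_u)+u\begin{pmatrix}x&y\\y&z\end{pmatrix}u^\dagger.
\end{equation}
The map $u$ is injective, and for $d\ge3$ both eigenvalues of $(23)$ occur on the orthogonal complement of its range. So $(\F\omega)^\Gamma\ge0$ if and only if $p\ge|q|$ and the displayed $2\times2$ matrix is positive semidefinite.

Every solution thus has $x+y-2z\ge0$ and $x+4y+4z\ge0$. Consequently
\begin{equation}
(dx+y)+2(dy+z)=\tfrac{d+1}3(x+4y+4z)+\tfrac{2d-1}3(x+y-2z)\ge0,
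\end{equation}
which by \eqref{eq:marg} means $t\le1/2$.

Conversely, let $-1\le t\le1/2$. Take $(x,y,z)=(1,-t,t^2)$ and $p=q=t^2/(d+2)$, which is consistent with $z=2p+dq$. Then $(\F\omega)^\Gamma\ge0$, and \eqref{eq:marg} equals $(d-t)(I-t(23))$. The eigenvalues \eqref{eq:eig} become
\begin{equation}
1-2t+3dp,\qquad(1+t)^2,\qquad1+t,\qquad(1+t)(1-2t),
\end{equation}
and all are nonnegative. Theorem~\ref{thm:channel} now gives the second and third claims.

Finally, for $0<|t|<1$ the eigenspaces of $\rho_B\propto I-t\F$ are the symmetric and antisymmetric subspaces. The antisymmetric block of $\rho^\flat$ is proportional to the output state at $t=1$, which is not covered. So $\rho^\flat$ is not covered, and Theorem~\ref{thm:single} applies.
\end{IEEEproof}

For $0<|t|\le1/2$ we thus have $Q(\cN_t)=R^\infty(\cN_t)<R(\cN_t)$. The regularization in the strong converse rate of \cite{TWW} is exactly what is needed to reach the capacity of these channels.

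\section{Assisted Capacities of Non-Degradable Channels}\label{sec:nondeg}

Our second family joins a noiseless channel coherently to one that favors the environment. Let $U_g$, $g\in\mathbb Z_d^2$, be the Weyl operators. Let $p$ be a distribution on $\mathbb Z_d^2$ with smallest entry $p_{\min}>0$, and put $\nu=e^{H(p)}/d$. The input space is $K\oplus S$, with $K=\mathbb C^k$ and $S=\mathbb C^d$. The output space is $(K\otimes\mathbb C^d)\oplus\mathbb C^{d^2}$, and $E=\mathbb C^d$. Define $\cN$ by the isometry
\begin{equation}
V\ket v=\ket v\otimes\ket{\Phi_d}\quad(v\in K),\qquad V\ket v=\sum_g\sqrt{p_g}\,\ket g_B\otimes U_g\ket v_E\quad(v\in S),
\end{equation}
where $\Phi_d$ is shared between Bob and the environment.

\begin{proposition}\label{prop:nondeg}
If $k\ge\nu\big(1+(d+1)/p_{\min}\big)$, then \eqref{eq:collapse} holds with common value $\log(k+\nu)$. If in addition $H(p)<\log d$, then $\cN$ is not degradable, its complement has positive quantum capacity, and its private capacity is strictly larger than $\log(k+\nu)$.
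\end{proposition}
\begin{IEEEproof}
Take $\theta=(I_K\oplus\nu\pi_S)/(k+\nu)$. Then $\rho_E=\pi$ and $\rho_B=\big((I_K\otimes\pi)\oplus\nu\operatorname{diag}(p)\big)/(k+\nu)$. Hence $V^\dagger LV$ is block diagonal. It equals $\log(k+\nu)$ on $K$ and $\log(k+\nu)+H(p)-\log(d\nu)=\log(k+\nu)$ on $S$. So $\theta$ is stationary, with $\Ic(\rho^\theta)=\log(k+\nu)$.

We have $(k+\nu)\rho_{AE}=(I_K\otimes\pi_E)\oplus\nu J$, where $J$ is the Bell-diagonal state on $SE$ with eigenvalues $p_g$. Put $X=\nu(J-p_{\min}I)\ge0$. Then $\|X\|\le\nu$ and $\tr_SX=\nu'\pi_E$, with $0\le\nu'\le\nu$. Define
\begin{equation}
\omega=\alpha(I+\F)_{KK}\otimes\pi_E+\beta(I+\F)_{SS}\otimes I_E+\frac1k\big[I_K\otimes X+\F(I_K\otimes X)\F\big],
\end{equation}
where $\alpha=(1-\nu'/k)/(k+1)$ and $\beta=\nu p_{\min}/(d+1)$. This operator is positive semidefinite, commutes with $\F$, and has marginal $(k+\nu)\rho_{AE}$.

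Partial transposition gives
\begin{equation}
(\F\omega)^\Gamma=\alpha(I+k\Phi_k)_{KK}\otimes\pi_E+\beta(I+d\Phi_d)_{SS}\otimes I_E+k^{-1/2}\big(\ket{\Phi_k}\otimes T+\text{h.c.}\big),
\end{equation}
where $T=\sum X_{se,s'e'}\ket e\bra{ss'e'}$ maps $SSE$ to $E$. We have $TT^\dagger=\tr_SX^2\le(\nu^2/d)I$. The first term acts as $(1-\nu'/k)/d$ on $\ket{\Phi_k}\otimes E$, and the second is at least $\beta$ on $SSE$. The sum is therefore positive semidefinite if $\nu^2\le\beta(k-\nu')$, which follows from the assumption on $k$. Proposition~\ref{prop:ext} and Theorem~\ref{thm:channel} give the first claim.

Now let $H(p)<\log d$. The input $\pi_S$ has coherent information $\log\nu<0$. This rules out degradability, and it gives the complement positive coherent information. Decompose $\theta$ into $\pi_S$, with weight $\nu/(k+\nu)$, and pure states on $K$, which have zero coherent information. The difference between Bob's and the environment's Holevo information for this ensemble is
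\begin{equation}
\log(k+\nu)-\frac\nu{k+\nu}\log\nu>\log(k+\nu).
\end{equation}
This difference is an achievable private rate \cite{D05}.
\end{IEEEproof}

For example, $d=2$ and $p=(0.85,0.05,0.05,0.05)$ give $\nu\approx0.8997$, and both hypotheses hold for $k\ge55$. No upper bound that also applies to the private capacity can determine the quantum capacities of these channels.

\section{Conclusion}

For states, and for channels with a full-rank optimal input, the regularized Rains bound detects every case in which the coherent information is the optimal PPT-assisted rate. One semidefinite program identifies these cases. They extend beyond channels with entanglement-breaking complements, and even beyond degradable channels.

Several questions remain. Does classical communication alone improve on hashing whenever a state is not covered? The cloners with $t$ slightly above $1/2$ are a natural test case. The value $t=1/2$ is also the point beyond which a Werner state becomes one-copy distillable \cite{DSSTT,DCLB}. Proposition~\ref{prop:nondeg} shows that the complement of a covered state can be distillable, so an explanation of this coincidence would have to use more than \eqref{eq:ext}. Finally, the improvement $\gamma$ in Proposition~\ref{prop:code} comes from a compactness argument, and it would be useful to bound it in terms of the amount by which \eqref{eq:cover} fails.

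\appendices
\section{Proof of Theorem~\ref{thm:single}}

\begin{IEEEproof}
Let $P^\flat$ be the support projector of $\rho^\flat$. Its range is spanned by the vectors $\Pi_\mu v$ with $v\in\ran P$. It commutes with $\rho_B$ and satisfies $P^\flat\ge P$.

Suppose that $(M,Y)$ covers $P^\flat$, and set $\tau=\rho_B^{1/2}M\rho_B^{1/2}$. Then $\|\tau^\Gamma\|_1\le\tr\{\rho_BY\}\le1$. Since $MP^\flat=P^\flat$, the operators $\tau$ and $I_A\otimes\rho_B$ agree on the common invariant subspace $\ran P^\flat$. Therefore $D(\rho\|\tau)=\Ic(\rho)$, and $R(\rho)=\Ic(\rho)$ by \eqref{eq:chain}.

Conversely, let $\tau\in\RS$ satisfy $D(\rho\|\tau)=\Ic(\rho)$, and put $\beta=\tr_A|\tau^\Gamma|$. By Lemma~\ref{lem:red} and operator monotonicity of the logarithm,
\begin{equation}
\Ic(\rho)\ge D(\rho\|I_A\otimes\beta)=\Ic(\rho)+D(\rho_B\|\beta).
\end{equation}
As $\tr\beta\le1$, this forces $\beta=\rho_B$. Hence $\tau\le I_A\otimes\rho_B$, and
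\begin{equation}
0=\tr\{\rho(\log\rho_B-\log\tau)\}=\int_0^\infty\tr\big\{\rho\big[(\tau+x)^{-1}-(\rho_B+x)^{-1}\big]\big\}\,dx.
\end{equation}
The bracket is positive semidefinite and continuous in $x>0$, so it annihilates $\ran P$. Multiplying by $\tau+x$ gives $(\rho_B-\tau)(\rho_B+x)^{-1}v=0$ for all $v\in\ran P$ and $x>0$. The functions $x\mapsto(\mu+x)^{-1}$ are linearly independent, so $(\rho_B-\tau)P^\flat=0$. It follows that $M=\rho_B^{-1/2}\tau\rho_B^{-1/2}\ge0$ satisfies $MP^\flat=P^\flat$. Together with $Y=\rho_B^{-1/2}|\tau^\Gamma|\rho_B^{-1/2}$, it covers $P^\flat$.

For channels, $R(\cN)=\Ic(\rho^\theta)$ implies $R(\rho^\theta)=\Ic(\rho^\theta)$, which gives one direction. For the other, we first check that $r(\theta)=R(\rho^\theta)$ is concave. Let $\theta=\sum_ip_i\theta_i$, and purify it as $\sum_i\sqrt{p_i}\ket i\ket{\phi^{\theta_i}}$, with the label held by Alice. Dephasing the label sends any $\tau\in\RS$ to $\bigoplus_iq_i\tau_i$, with $\tau_i\in\RS$ and $\sum_iq_i\le1$. Data processing then gives
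\begin{equation}
D(\rho^\theta\|\tau)\ge\sum_ip_i\log\frac{p_i}{q_i}+\sum_ip_iD(\rho^{\theta_i}\|\tau_i)\ge\sum_ip_i\,r(\theta_i).
\end{equation}

Now let $\theta$ be stationary with $(\rho^\theta)^\flat$ covered, and let $\theta'$ be any input. For small $x>0$, the operator $\theta_x=(\theta-x\theta')/(1-x)$ is a state, and stationarity gives $r(\theta_x)\ge\Ic(\rho^{\theta_x})=\Ic(\rho^\theta)+o(x)$. By concavity,
\begin{equation}
\Ic(\rho^\theta)=r(\theta)\ge(1-x)\Ic(\rho^\theta)+x\,r(\theta')+o(x).
\end{equation}
Dividing by $x$ and letting $x\to0$ yields $r(\theta')\le\Ic(\rho^\theta)$. Hence $R(\cN)=\Ic(\rho^\theta)$.
\end{IEEEproof}

\end{document}
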